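# Finite Satisfiability of PDL with Loops and Constraints: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednarczyk and Swoboda proved that finite satisfiability is ExpTime-complete for PDL with converse and loops, provided that tests are atomic and negated non-atomic loops have the form $\mathrm{loop}(\pi^+)$. A loop asserts that a certain system of implications, laid out over the structure, has no solution. We allow such systems to be built from an arbitrary *template* $\Gamma$: finitely many relations on a finite set, including equality and all singletons. Negation, nesting, tests and loops are unrestricted.

For every fixed template we prove that finite satisfiability is decidable, and we determine its complexity. It is ExpTime-complete if $\Gamma$ has an edge polymorphism, 2ExpTime-complete if $\Gamma$ has a weak near-unanimity polymorphism but no edge polymorphism, and co2NExpTime-complete otherwise. The first case covers full PDL with converse and loops, even when extended by linear equations over a finite field, which no fixed-point logic can express. Finite models are obtained from a game, by distributing a finite population of solutions along a winning strategy.

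## 1 Introduction

**PDL and loops.** Satisfiability for Propositional Dynamic Logic (PDL) is ExpTime-complete, and every satisfiable formula has a finite model [17]. Danecki [13] added the operator $\mathrm{loop}(\pi)$, true at the worlds to which the program $\pi$ can return, and showed that satisfiability stays in ExpTime. We write LCPDL for PDL with loops, converse and arbitrary tests.

**From loops to constraints.** Take an automaton for $\pi$ and give every world one Boolean variable per state. Read each transition along each edge as an implication between two variables. Then $\mathrm{loop}(\pi)$ fails at $w$ exactly when these implications have a solution in which, at $w$, the initial state is true and the final state is false.

The logic LCPDL[$\Gamma$] has an operator $\mathrm{sol}$ asserting the solvability of systems of this kind, with the relations of a template $\Gamma$ in place of implication. Horn clauses give alternating reachability, and disequality on three elements gives 3-colourability. Linear equations over a finite field give properties that are undefinable in fixed-point logic, even with counting [2]. Such properties therefore lie outside PDL with intersection, the logics with transitive closure, and the $\mu$-calculus.

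**Finite-model reasoning.** The formula $[r^*](\langle r\rangle\top\wedge\neg\mathrm{loop}(r^+))$ has only infinite models, so finite satisfiability needs its own algorithm. The new operator brings a further difficulty. A loop is witnessed by a cycle, whereas a witness of unsolvability, such as a graph of high chromatic number, need not resemble a tree or a cactus.

**Related work.**

- The closest result is due to Bednarczyk and Swoboda [4]. They prove ExpTime-completeness of finite satisfiability for $\mathrm{LCPDL}_+$, where formulae are in negation normal form, tests are atomic, and negated loops are of the form $\mathrm{loop}(e)$ or $\mathrm{loop}(\pi^+)$. They leave the full logic open.
- Bojańczyk [9] decided finite satisfiability for the two-way $\mu$-calculus. Gutiérrez-Basulto et al. [20] decided finite entailment of unions of conjunctive regular path queries over $\mathcal{ALC}$.
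- Constraint satisfaction problems have been studied as logical operators [21] and as queries [7]. Containment of such queries is decidable [7, 11], but it is a problem on which finite and arbitrary structures agree. Their entailment from first-order theories is studied over arbitrary models in [15].

**Our motivation.** We want to know which property of loops makes finite satisfiability decidable, and which keeps it in ExpTime. Decidability turns out to need only that the variables range over a finite set. The complexity is governed by the polymorphisms of the template, defined in Section 2.

**Our results.**

> **Theorem (Main result).** Let $\Gamma$ be a fixed finite set of relations on a finite set, containing equality and all singletons. Finite satisfiability for LCPDL[$\Gamma$] is
>
> 1. ExpTime-complete if $\Gamma$ has an edge polymorphism;
> 2. 2ExpTime-complete if $\Gamma$ has a weak near-unanimity polymorphism but no edge polymorphism;
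> 3. co2NExpTime-complete if $\Gamma$ has no weak near-unanimity polymorphism.

Case 1 includes 2-SAT and linear equations over a finite field, case 2 includes Horn 3-SAT, and case 3 includes 3-SAT and 3-colourability. Every LCPDL[$\Gamma$] contains LCPDL, so case 1 implies the main theorem of [4] with all its syntactic restrictions removed.

Case 3 can be phrased without templates. Unrestricted propositional quantification makes modal logic undecidable [16], but the following form of it is safe.

> **Corollary 1.1.** Extend LCPDL by formulae $\exists X_1\dots X_k\,(\alpha\wedge[\star]\beta)$, where $[\star]$ is the universal modality. Here $\alpha$ and $\beta$ are built by $\wedge$, $\vee$ and boxes $[\pi]$ from the literals $X_i,\neg X_i$ and from formulae of the extended logic. The $X_i$ may occur neither in the latter formulae nor in tests. Finite satisfiability for this logic is co2NExpTime-complete.

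The guiding idea is that *a finite model has only finitely many solutions*. As we move from world to world, these solutions behave like a fixed population of tokens moving between values. Conversely, if some finite population can be kept alive forever, then its possible arrangements are the worlds of a finite model.

The combinatorics of populations comes from Bertrand, Dewaskar, Genest, Gimbert and Godbole [6], who developed it for a control problem. The counting argument in Lemma 3.5, the pumping in Lemma 5.1 and the even splitting in Lemma 5.2 adapt their Lemma 3.5 and Proposition 3.10. Certifying finiteness by an $\omega$-regular condition is also the strategy of [4, 9]. Using a Ramsey theorem to make solutions canonical is the method of Bodirsky, Pinsker and Tsankov [8], applied to query containment in [3]. We add the translation from logic to populations, the *ranks* and *sketches* that give optimal running times, and the lower bounds.

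## 2 Preliminaries

**Templates.** A *template* is a finite set $\Gamma$ of relations on a finite non-empty set $D$ that contains equality and all singletons. A *polymorphism* of $\Gamma$ is an operation on $D$ that preserves every relation of $\Gamma$ when applied coordinatewise. Because of the singletons, polymorphisms are idempotent.

An idempotent operation $f$ of arity at least 2 is a *weak near-unanimity* (WNU) operation if
$$f(y,x,\dots,x)=f(x,y,x,\dots,x)=\dots=f(x,\dots,x,y).$$
For $k\ge2$, a $(k{+}1)$-ary operation $f$ is a *$k$-edge* operation if
$$f(y,y,x,\dots,x)=f(y,x,y,x,\dots,x)=x,$$
and $f(x,\dots,x,y,x,\dots,x)=x$ whenever the single $y$ stands in position 4 or later.

A relation is *pp-definable* if it is defined by an existentially quantified conjunction of atoms over $\Gamma$. A *fork* of $F\subseteq D^n$ is a triple $(i,a,b)$ such that two tuples of $F$ agree before position $i$ and have $a$ and $b$ in position $i$. We use four known results. Items (b) and (c) are stated through the correspondence between invariance and pp-definability [18].

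**Fact 2.1.** Let $\Gamma$ be a template.

- **(a)** [5, 1] Let $F\subseteq G\subseteq D^n$ be preserved by a $k$-edge operation. If they have the same forks, and the same projections to all sets of fewer than $k$ coordinates, then $F=G$.
- **(b)** [5, 22] $\Gamma$ has no edge polymorphism if and only if there are sets $\emptyset\ne C\subsetneq E\subseteq D$ such that $\mathrm{OR}_k:=E^k\setminus(E\setminus C)^k$ is pp-definable for every $k\geq 1$.
- **(c)** [23, 26] If $\Gamma$ has no WNU polymorphism, there are a set $E\subseteq D$ and a surjection $\eta\colon E\to\{0,1\}$ under which every Boolean relation has a pp-definable preimage.
- **(d)** [12, 25] If $\Gamma$ has a WNU polymorphism, solvability of conjunctions of atoms over $\Gamma$ is decidable in polynomial time.

By (b) and (c), a template without a WNU polymorphism has no edge polymorphism. So the three cases of the main theorem are disjoint and exhaustive.

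**The logic.** Over atomic propositions $P$ and actions $e$, the syntax of LCPDL[$\Gamma$] is
$$\pi::=e\mid\bar e\mid\pi\circ\pi\mid\pi\cup\pi\mid\pi^*\mid\varphi?$$
$$\varphi::=P\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\pi\rangle\varphi\mid\mathrm{loop}(\pi)\mid\mathrm{sol}(\Delta;\Theta).$$
All constructs but the last have their usual meaning over Kripke structures, with $\bar e$ the converse of $e$. In the last, $\Delta$ is a finite set of local and step clauses, and $\Theta$ is a finite set of local clauses. Clauses speak about *registers* $x_i$ and relations $R\in\Gamma$.

- A *local clause* has the form $\chi\Rightarrow R(x_1,\dots,x_k)$, where the *guard* $\chi$ is any formula.
- A *step clause* has the form $e\Rightarrow R(x_1,\dots,x_k)$, where some of the registers may be primed.

An *assignment* gives every register a value in $D$ at every world. It satisfies a local clause at $w$ if the guard fails at $w$ or the values at $w$ lie in $R$. It satisfies a step clause if the values lie in $R$ for every $e$-edge $(u,v)$, with unprimed registers read at $u$ and primed ones at $v$. It *solves* $\Delta$ if it satisfies all clauses of $\Delta$ everywhere.

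A *solution of $\mathrm{sol}(\Delta;\Theta)$ at $w$* is an assignment that solves $\Delta$ and satisfies $\Theta$ at $w$. The formula holds at $w$ if such a solution exists. Guards do not depend on the assignment.

If $a\ne b$ lie in $D$, the universal modality is definable:
$$[\star]\chi:=\mathrm{sol}(\{\neg\chi\Rightarrow x=a,\ \neg\chi\Rightarrow x=b\};\emptyset).$$

**Normal form.** A formula is in *normal form* if it contains neither diamonds nor loops, and the clauses of distinct sol-subformulae use disjoint registers. The following lemma is proved in Appendix A.

**Lemma 2.2.** For every template $\Gamma$ there is a template $\Gamma'$ such that LCPDL[$\Gamma$]-formulae translate in polynomial time into equivalent LCPDL[$\Gamma'$]-formulae in normal form. If $\Gamma$ has an edge polymorphism or a WNU polymorphism, then $\Gamma'$ has one of the same kind.

> **Proviso for Sections 3–5.** We fix a template $\Gamma$ and a formula $\varphi$ in normal form with $n$ registers. We let $\mathrm{op}$ be an edge polymorphism of $\Gamma$ if there is one, and the identity map on $D$ otherwise.

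**Closed sets.** A subset of a power of $D$ is *closed* if $\mathrm{op}$ preserves it. We write $\mathrm{Sg}(X)$ for the least closed superset of $X$. The relations of $\Gamma$ are closed. Closedness is preserved by intersections, products, projections and relational composition.

Let $\ell$ bound the number of members of any chain of non-empty closed subsets of $D^{3n}$. It then bounds such chains in lower powers as well. We may always take $\ell=|D|^{3n}$. If $\mathrm{op}$ is a $k$-edge operation, we take $\ell$ polynomial in $n$. This is possible by Fact 2.1(a): each proper inclusion adds a fork, or adds a tuple to a projection on fewer than $k$ coordinates.

A quantity is *small* if it is at most $2^{\mathrm{poly}(|\varphi|+\ell)}$. Thus small means singly exponential when $\Gamma$ has an edge polymorphism, and doubly exponential in general. Every closed subset of $D^{j}$ with $j\le 3n$ has at most $\ell$ generators, so these sets can be listed in small time.

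**Labelled frames.** A *labelled frame* consists of worlds, edge relations for the actions of $\varphi$, and a set $\tau_w$ of subformulae of $\varphi$ at each world $w$. Guards count as subformulae. Solutions on a labelled frame are defined as before, with a guard $\chi$ deemed true at $w$ when $\chi\in\tau_w$.

A *homomorphism* $h$ maps edges to edges and leaves labels unchanged. Composing with $h$ turns a solution at $h(w)$ into a solution at $w$. We say that *solutions pull back*.

**Relations.** A relation $R\subseteq B\times B'$ is *subdirect* if it projects onto both $B$ and $B'$. We compose relations from left to right, and write $XR$ for the image of a set $X$ under $R$.

## 3 The Patch Game: Describing a Model One World at a Time

Fix a set $\Lambda$ of sol-subformulae of $\varphi$. It is meant to contain those formulae $\mathrm{sol}(\Delta;\Theta)$ for which $\Delta$ can be solved at all. Let $\Delta_\Lambda$ be the union of their sets $\Delta$, let $V$ be the set of their registers, and put $U:=D^V$. For an action $e$, let $\mathrm{Step}_e\subseteq U\times U$ be the closed set of pairs satisfying all step clauses for $e$ in $\Delta_\Lambda$.

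**Definition 3.1 (Types and links).** A *type* is a pair $t=(\tau,B)$. Here $\tau$ is a set of subformulae of $\varphi$ respecting the truth tables of $\top,\neg,\wedge$, and $B\subseteq U$ is non-empty and closed. We require:

- **(T1)** Every $b\in B$ satisfies the local clauses of $\Delta_\Lambda$ whose guards lie in $\tau$.
- **(T2)** Every $\mathrm{sol}(\Delta;\Theta)\in\tau$ belongs to $\Lambda$, and some $b\in B$ satisfies the clauses of $\Theta$ whose guards lie in $\tau$.

A *link from $t$* is a pair $(R,t')$, where $t'=(\tau',B')$ is a type and $R\subseteq B\times B'$ is closed and subdirect.

The set $B$ lists the values that solutions take at a world, which accounts for the true sol-formulae. The false ones need witnesses.

**Definition 3.2 (Patch).** A *patch* consists of a finite frame with set of worlds $P$, a root $r\in P$, a type $t_w=(\tau_w,B_w)$ for each $w\in P$, and a closed set $S\subseteq U^P$. We require:

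- **(P1)** $\{s(w):s\in S\}=B_w$ for all $w$, and $(s(u),s(v))\in\mathrm{Step}_e$ for all $s\in S$ and all $e$-edges $(u,v)$.
- **(P2)** On the frame labelled by the sets $\tau_w$, no sol-subformula outside $\tau_r$ has a solution at $r$.

The *link of $w$* is $(R_w,t_w)$, where $R_w:=\{(s(r),s(w)):s\in S\}$. A set of links from $t$ is *sufficient* if it contains all links of some patch with root type $t$.

Not every sequence of links can occur in a finite model. Suppose that the order $\le$ on $\{0,1\}$ is repeated forever. In each step some solution changes from 0 to 1 and none changes back, so infinitely many solutions are needed. Ranks detect this situation.

Let $R\subseteq B\times B'$ be closed and subdirect, where $B,B'\subseteq U$ are non-empty. Let $\lambda_R$ be the transitive closure of $R\circ R^{-1}$. It is an equivalence on $B$, and it is closed because it is a power of $R\circ R^{-1}$. Let $d(R)\le\ell$ be the largest size of a chain of closed equivalences on $B$ containing $\lambda_R$.

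Call $R$ *rectangular* if $R\circ R^{-1}\circ R=R$. Equivalently, $\lambda_R$-equivalent elements have the same image under $R$. The *rank* of $R$ is
$$\mathrm{rk}(R):=\begin{cases}2d(R)&\text{if $R$ is rectangular,}\\ 2d(R)+1&\text{otherwise.}\end{cases}$$

**Definition 3.3 (Patch game).** The positions are the types. At position $t$, Builder names a patch with root type $t$, and loses if there is none. Spoiler then picks a world $w$ of that patch. The round *emits* $R_w$, and play continues from $t_w$.

The *value* of an infinite play emitting $R_1,R_2,\dots$ is the least $k$ such that, for infinitely many $i$, some $j\ge i$ satisfies $\mathrm{rk}(R_i\circ\dots\circ R_j)\le k$. Builder wins if the value is even.

**Lemma 3.4.** Let $R\subseteq B\times B'$, $R'\subseteq B'\times B''$ and $E\subseteq B\times B$ be closed and subdirect, with $E\circ E=E$.

1. $\mathrm{rk}(R\circ R')\le\min(\mathrm{rk}(R),\mathrm{rk}(R'))$.
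2. $\mathrm{rk}(E)$ is even if and only if $E$ is symmetric.
3. If a tail of a play splits into consecutive blocks that each compose to $E$, then its value is $\mathrm{rk}(E)$.

*Proof.* (1) We have $\lambda_{R\circ R'}\supseteq\lambda_R$. If the inclusion is proper, then $d(R\circ R')<d(R)$ and the rank drops. Otherwise $d$ is unchanged. In that case, if $R$ is rectangular then so is $R\circ R'$, because elements with equal $R$-images have equal $(R\circ R')$-images. Hence $\mathrm{rk}(R\circ R')\le\mathrm{rk}(R)$.

The other inequality follows once we show that rank is invariant under converse. Rectangularity clearly is. The connected components of the bipartite graph $R$ match the classes of $\lambda_R$ with those of $\lambda_{R^{-1}}$. So $\theta\mapsto R^{-1}\circ\theta\circ R$ is an order isomorphism from the equivalences above $\lambda_R$ to those above $\lambda_{R^{-1}}$, with inverse $\theta\mapsto R\circ\theta\circ R^{-1}$. Both maps preserve closedness, so $d(R)=d(R^{-1})$.

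(2) If $E$ is symmetric, then $E\circ E^{-1}\circ E=E$. Conversely, let $E$ be rectangular and let $(a,b)\in E$. Transitivity gives $\emptyset\ne bE\subseteq aE$, and rectangularity then gives $bE=aE$. In particular $b\in bE$. Every element of $B$ occurs as such a $b$, so $E$ is reflexive. Hence $a\in aE=bE$.

(3) The blocks show that the value is at most $\mathrm{rk}(E)$. Every interval of the tail lies inside a union of consecutive blocks, which composes to $E$. By (1), the interval has rank at least $\mathrm{rk}(E)$. ∎

**Lemma 3.5 (Completeness).** If $\varphi$ has a finite model, then for some $\Lambda$ Builder wins from a type $(\tau,B)$ with $\varphi\in\tau$.

*Proof.* Let $\mathfrak A$ be a finite model with domain $A$. Let $\Lambda$ consist of the subformulae $\mathrm{sol}(\Delta;\Theta)$ such that $\Delta$ can be solved in $\mathfrak A$. Let $S\subseteq U^A$ be the set of assignments solving $\Delta_\Lambda$. It is closed. Since registers are disjoint, solutions for the individual members of $\Lambda$ combine freely. In particular, $S$ is non-empty.

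Let $\tau_w$ be the set of subformulae true at $w$, and put $B_w:=\{s(w):s\in S\}$. Then $(\tau_w,B_w)$ is a type, and $\mathfrak A$ together with $S$ is a patch for every choice of root.

Builder always names this patch. Its root is first a world $v_0$ satisfying $\varphi$, and afterwards the world just picked by Spoiler. A play thus visits worlds $v_0,v_1,\dots$ and emits $R_i=\{(s(v_{i-1}),s(v_i)):s\in S\}$.

Colour each pair $i<j$ by $(v_i,\,R_{i+1}\circ\dots\circ R_j)$. By Ramsey's theorem, a tail of the play splits into blocks that all begin and end at one world $v$ and compose to one relation $E$, with $E\circ E=E$. By Lemma 3.4, it remains to show that $E$ is symmetric.

For $X\subseteq B_{v_i}$, let $\#_i(X)$ count the $s\in S$ with $s(v_i)\in X$. Then
$$\#_i(X)\le\#_{i+1}(XR_{i+1}),$$
and equality implies $(XR_{i+1})R_{i+1}^{-1}=X$.

Take $(a,b)\in E$ and put $X:=\{b\}\cup bE$, so that $XE\subseteq X$. Follow the images of $X$ through one block. Their counts never decrease, and the last is at most the first, so all are equal. As $S$ attains every element of $B_v$, we get $XE=X$. Going backwards through the block gives $XE^{-1}=X$. Thus $a\in X$, which means that $a=b$ or $(b,a)\in E$. ∎

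The converse is Lemma 5.2. Together they give our characterisation.

**Theorem 3.6.** The formula $\varphi$ is finitely satisfiable if and only if, for some $\Lambda$, Builder wins the patch game from a type $(\tau,B)$ with $\varphi\in\tau$.

**Solving the game.** Patches have unbounded size, so we need a test for sufficiency. A sufficient set must contain the link $(\mathrm{id}_B,t)$ of the root. For such sets, Section 4 proves the following.

**Lemma 3.7.** Let $t=(\tau,B)$ be a type, and let $\mathcal L$ be a set of links from $t$ containing $(\mathrm{id}_B,t)$. One can compute in small time a rooted labelled frame $\mathfrak K$ such that $\mathcal L$ is sufficient if and only if no sol-subformula outside $\tau$ has a solution at the root of $\mathfrak K$.

A *plan* is a finite-memory strategy for Builder. It consists of a finite set $M$ of states and a patch $\mathfrak P_m$ for each $m\in M$. For each world $w$ of $\mathfrak P_m$ it has a state $\mathrm{next}(m,w)$ whose patch has root type $t_w$. A *run* is a sequence $m_0,w_1,m_1,w_2,\dots$ with $m_i=\mathrm{next}(m_{i-1},w_i)$. The plan is *winning* if every infinite run, from any state, has even value.

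**Lemma 3.8.** The types from which Builder wins can be computed in small time using tests of sufficiency. There is a winning plan in which each of them is the root type of some patch.

*Proof.* For each $k\in\{2,\dots,2\ell+1\}$ we keep a *tracker* $T_k$. It is a closed relation on $U$ whose second projection is the set $B$ of the current type. Initially it is the identity on $B$. When $R$ is emitted, $T_k$ becomes $T_k\circ R$. If this relation has rank at most $k$, the tracker *fires* and is reset to the identity on the new set $B$.

If $T_k$ fires infinitely often, the value is at most $k$. If it fires only finitely often, then by Lemma 3.4(1) no interval after its last reset has rank at most $k$, so the value exceeds $k$. This holds whatever the initial contents of the trackers.

The last tracker fires in every round. Colour a round by the least $k$ that fires. The value is then the least colour seen infinitely often.

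Only the links of a patch affect the play, so it is enough to keep one patch for each root type and each set of links that occurs. We obtain a finite parity game whose positions for Builder are types equipped with trackers. Their number $Q$ is small. Positional determinacy [14] gives the plan, with Builder's winning positions as states.

The winning positions are given by the standard formula [14]
$$\nu Y_2\,\mu Y_3\cdots\nu Y_{2\ell}\,\mu Y_{2\ell+1}.\ \mathrm{Pre}(Y_2,\dots,Y_{2\ell+1}).$$
Here a position lies in $\mathrm{Pre}(Y_2,\dots,Y_{2\ell+1})$ if the following set is sufficient: the links that lead from it into $Y_k$, where $k$ is the colour of the round. The operator $\mathrm{Pre}$ is monotone. Iterating every fixed point $Q$ times takes $Q^{2\ell}$ evaluations of $\mathrm{Pre}$, which is a small number. ∎

> **Deciding finite satisfiability of LCPDL[$\Gamma$]**
>
> 1. Put the input into normal form. ▷ *Lemma 2.2*
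> 2. For each $\Lambda$, compute the types from which Builder wins. ▷ *Lemmas 3.7 and 3.8*
> 3. Accept if one of them contains the formula. ▷ *Theorem 3.6*

**Theorem 3.9.** The three upper bounds of the main theorem hold.

*Proof.* By Lemma 3.7, a test of sufficiency amounts to checking at most $|\varphi|$ conjunctions of atoms over the template, each of small size. Given a WNU polymorphism, Fact 2.1(d) does this in small time. This yields 2ExpTime, and ExpTime if there is an edge polymorphism.

For an arbitrary template we recognise finite *un*satisfiability nondeterministically. Run the same iterations. Whenever a set containing the identity link is tested, either declare it sufficient without checking, or declare it insufficient after guessing and verifying a solution on $\mathfrak K$.

Since $\mathrm{Pre}$ is monotone, induction over the iterations shows that every computed set contains the correct one. Moreover, some run computes all sets correctly. So $\varphi$ has no finite model exactly when some run finds no winning type containing $\varphi$, for any $\Lambda$. This is a 2NExpTime algorithm. ∎

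## 4 Sketches: One Small Frame in Place of All Patches

This section proves Lemma 3.7. We regard a word of length $N$ as a function on $[N]=\{1,\dots,N\}$. For a word $\xi$, let $\mathrm{first}(\xi)$ list its letters in order of first occurrence. A surjection $q\colon[N]\to[k]$ is *rigid* if $\mathrm{first}(q)=1\,2\cdots k$.

We use the Graham–Rothschild theorem [19] in the form given in [24, Thm. 2.5]. For all $k\le m$ and every finite set of colours, there is an $N$ with the following property. For every colouring of the rigid surjections $[N]\to[k]$, there is a rigid surjection $p\colon[N]\to[m]$ such that the maps $i\mapsto q(p(i))$, for rigid surjections $q\colon[m]\to[k]$, all have the same colour.

For $\xi\in\Sigma^m$ and $p\colon[N]\to[m]$, write $\xi^p$ for the word $i\mapsto\xi(p(i))$.

**Lemma 4.1.** For every finite alphabet $\Sigma$, finite set of colours and $m\ge1$, there is an $N$ with the following property. For every colouring of $\Sigma^N$ there is a surjection $p\colon[N]\to[m]$ such that the colour of $\xi^p$ depends only on $\mathrm{first}(\xi)$, for $\xi\in\Sigma^m$.

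*Proof.* Each $\xi\in\Sigma^m$ equals $\mathrm{first}(\xi)^q$ for a rigid surjection $q\colon[m]\to[k]$, where $k$ is the number of distinct letters of $\xi$. Colour a rigid surjection $q'\colon[N]\to[k]$ by the tuple of the colours of the words $\zeta^{q'}$, for $\zeta\in\Sigma^k$. Apply the theorem for $k=1,\dots,m$ in turn, each time to the colouring induced by the surjections found so far. Rigid surjections compose, so later steps preserve the homogeneity obtained earlier. ∎

There are doubly exponentially many possible words $\mathrm{first}(\xi)$ over $U$, too many for an ExpTime bound. We therefore shorten them further.

For a word $\xi$ over $U^j$, where $j\le3$, let $\mathrm{Sg}(\xi)$ be the closure of its set of letters. We identify $\xi$ with a $j$-tuple of words over $U$. Subscripts select components, as in $\xi_1$ or $\xi_{13}$.

**Definition 4.2 (Sketch).** The word $\mathrm{sk}(\xi)$ arises from $\xi$ by deleting every letter that lies in the closure of the preceding letters. Words of this form are *sketches*.

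A sketch has length at most $\ell$, so the number of sketches is small. Corresponding prefixes of $\xi$ and $\mathrm{sk}(\xi)$ have the same closure. If a letter is deleted from $\xi$, its projection is deleted from the projected word. Hence, for every selection $I$ of components,
$$\mathrm{sk}\big(\mathrm{sk}(\xi)_I\big)=\mathrm{sk}(\xi_I).\tag{1}$$

**Lemma 4.3.** There is a map $\xi\mapsto\widehat\xi$ on words over $U$, $U^2$ and $U^3$ such that:

1. it commutes with selecting and duplicating components, and $|\widehat\xi|$ is an increasing function of $|\xi|$;
2. the set of letters of $\widehat\xi$ is $\mathrm{Sg}(\xi)$;
3. $\mathrm{first}(\widehat\xi)$ depends only on $\mathrm{sk}(\xi)$.

*Proof.* Let $k$ be the arity of $\mathrm{op}$. Let $\xi^+$ be $\xi$ followed by the letters $\mathrm{op}(\xi(i_1),\dots,\xi(i_k))$, for all tuples of positions in lexicographic order. The tuples of arguments first occur in the lexicographic order induced by $\mathrm{first}(\xi)$. So $\mathrm{first}(\xi^+)$ depends only on $\mathrm{first}(\xi)$.

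Let $\xi^\sharp$ result from applying this operation $|D|^{3n}$ times. Its set of letters is $\mathrm{Sg}(\xi)$. Define $\widehat\varepsilon:=\varepsilon$ and $\widehat{\xi b}:=(\widehat\xi\, b)^\sharp$. Properties 1 and 2 are immediate.

For property 3, we show by induction that $\widehat\xi$ and $\widehat{\mathrm{sk}(\xi)}$ have the same list of first occurrences. If $b\in\mathrm{Sg}(\xi)$, then $\mathrm{sk}(\xi b)=\mathrm{sk}(\xi)$, and $\widehat{\xi b}$ extends $\widehat\xi$ by old letters only. Otherwise $\mathrm{sk}(\xi b)=\mathrm{sk}(\xi)\,b$, and $\mathrm{first}(\widehat{\xi b})$ is determined by $\mathrm{first}(\widehat\xi)$ and $b$. ∎

*Proof of Lemma 3.7.* Fix a sketch $\beta$ over $U$ with $\mathrm{Sg}(\beta)=B$. Define $\mathfrak K$ as follows.

- Its worlds are the pairs $(t',\gamma)$, where $\gamma$ is a sketch over $U^2$ with $(\mathrm{Sg}(\gamma),t')\in\mathcal L$ and $\mathrm{sk}(\gamma_1)=\beta$. Such a world carries the label of $t'$.
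- Its root is $(t,(\beta,\beta))$.
- There is an $e$-edge from $(t',\gamma)$ to $(t'',\gamma')$ if some sketch $\zeta$ over $U^3$ satisfies $\mathrm{sk}(\zeta_{12})=\gamma$, $\mathrm{sk}(\zeta_{13})=\gamma'$ and $\mathrm{Sg}(\zeta_{23})\subseteq\mathrm{Step}_e$.

This frame can be computed in small time.

**Suppose that $\mathcal L$ is sufficient.** Take a patch witnessing this. List its set $S$ as $s_1,s_2,\dots$, so that the word $(s_i(r))_i$ begins with $\beta$. Map each world $w$ to
$$\Big(t_w,\ \mathrm{sk}\big((s_i(r),s_i(w))_i\big)\Big).$$
By (1), this is a world of $\mathfrak K$, and the root goes to the root. An $e$-edge $(u,v)$ goes to an $e$-edge, witnessed by the sketch of $(s_i(r),s_i(u),s_i(v))_i$. So the map is a homomorphism. Solutions pull back, and (P2) shows that no sol-subformula outside $\tau$ has a solution at the root of $\mathfrak K$.

**Suppose that $\mathcal L$ is not sufficient.** Let $N$ be large. For each word $f\in U^N$ with $\mathrm{Sg}(f)=B$, define a candidate patch $\mathfrak C_f$:

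- Its worlds are the pairs $(t',g)$ with $g\in U^N$ and $(\mathrm{Sg}(f,g),t')\in\mathcal L$. Such a world has type $t'$. The root is $(t,f)$.
- There is an $e$-edge from $(t',g)$ to $(t'',g')$ if $\mathrm{Sg}(g,g')\subseteq\mathrm{Step}_e$.
- Its set $S$ is the closure of the $N$ maps $(t',g)\mapsto g(i)$.

Condition (P1) holds, and the link of $(t',g)$ is $(\mathrm{Sg}(f,g),t')\in\mathcal L$. Hence (P2) must fail. Choose a sol-subformula $\chi_f\notin\tau$ and a solution $\sigma_f$ of it at the root of $\mathfrak C_f$.

Colour a word $(f,g)\in(U^2)^N$ by the formula $\chi_f$ together with the partial map $t'\mapsto\sigma_f(t',g)$. Use a default colour when $\mathrm{Sg}(f)\ne B$. The set of colours is finite and independent of $N$.

Let $m$ be the length of $\widehat\xi$ for $|\xi|=\ell$, and take $N$ and $p$ from Lemma 4.1. For a non-empty word $\xi$ of length at most $\ell$, pad $\widehat\xi$ to length $m$ by repeating its last letter, and then apply $(\cdot)^p$. Call the result $\widetilde\xi$. By Lemmas 4.1 and 4.3:

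- the map $\xi\mapsto\widetilde\xi$ commutes with selecting and duplicating components;
- the letters of $\widetilde\xi$ form $\mathrm{Sg}(\xi)$;
- for $\xi$ over $U^2$, the colour of $\widetilde\xi$ depends only on $\mathrm{sk}(\xi)$.

Let $(t',\gamma)$ be a world of $\mathfrak K$, and write $\widetilde\gamma=(f,g)$. Then $(t',g)$ is a world of $\mathfrak C_f$, and we put
$$\sigma(t',\gamma):=\sigma_f(t',g).$$
The word $(f,f)$ is the image of $(\gamma_1,\gamma_1)$, whose sketch is $(\beta,\beta)$. So $\chi_f$ is the same formula $\chi=\mathrm{sol}(\Delta;\Theta)$ for all worlds of $\mathfrak K$.

The assignment $\sigma$ satisfies the local clauses of $\Delta$, because each $\sigma_f$ does. At the root we have $g=f$, so $\sigma$ satisfies $\Theta$ there.

Finally, let $\zeta$ witness an $e$-edge from $(t',\gamma)$ to $(t'',\gamma')$, and write $\widetilde\zeta=(f,g,g')$. The words $(f,g)$ and $(f,g')$ have the same colours as $\widetilde\gamma$ and $\widetilde{\gamma'}$, respectively. Therefore
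$$\chi_f=\chi,\qquad\sigma_f(t',g)=\sigma(t',\gamma),\qquad\sigma_f(t'',g')=\sigma(t'',\gamma').$$
Since $\mathrm{Sg}(g,g')=\mathrm{Sg}(\zeta_{23})\subseteq\mathrm{Step}_e$, there is an $e$-edge from $(t',g)$ to $(t'',g')$ in $\mathfrak C_f$. So these values satisfy the step clauses of $\Delta$ for $e$. Thus $\sigma$ is a solution of $\chi\notin\tau$ at the root of $\mathfrak K$. ∎

The number $N$ occurs only in this proof and does not affect the running time.

## 5 Soundness: Turning Plans into Finite Models

Fix a winning plan with set of states $M$. Write $S_m$ for the set $S$ of the patch $\mathfrak P_m$, and $(\tau_m,B_m)$ for its root type.

Consider a finite run $m_0,w_1,\dots,w_j,m_j$ emitting $R_1,\dots,R_j$, and a set $X_j\subseteq B_{m_j}$. Going backwards, put $X_{i-1}:=X_iR_i^{-1}$. Then $X_{i-1}R_i\supseteq X_i$. We say that step $i$ *leaks* if this inclusion is proper.

**Lemma 5.1.** At most $K:=|M|\cdot2^{|U|}$ steps leak.

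*Proof.* Otherwise there are leaking steps $i<i'$ with $m_i=m_{i'}$ and $X_i=X_{i'}=:X$. Put $R:=R_{i+1}\circ\dots\circ R_{i'}$. Then
$$XR^{-1}=X\qquad\text{and}\qquad XR\supseteq X_{i'-1}R_{i'}\supsetneq X.$$
Let $E$ be a positive power of $R$ with $E\circ E=E$. We get $XE^{-1}=X$ and $XE\supsetneq X$, so $E$ is not symmetric. Repeat the part of the run from $m_i$ to $m_{i'}$ forever. By Lemma 3.4, the resulting run has odd value, which contradicts the plan being winning. ∎

**Lemma 5.2 (Soundness).** If Builder wins from a type $(\tau,B)$ with $\varphi\in\tau$, then $\varphi$ has a finite model.

*Proof.* By Lemma 3.8 there is a winning plan with a state $m_0$ of root type $(\tau,B)$. Put $c:=\max_m|S_m|$. Take a finite set $\Omega$ of *tokens* and a map $f_0\colon\Omega\to B$ under which every value has $c(2c)^K$ preimages.

**Worlds.** A *configuration* is a pair $(m,f)$ with $m\in M$ and $f\colon\Omega\to B_m$. It is *heavy* if every element of $B_m$ has at least $c$ preimages.

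Let $(m,f)$ be heavy, and let $r$ be the root of $\mathfrak P_m$. For each $a\in B_m$, between $1$ and $c$ members $s\in S_m$ satisfy $s(r)=a$. Divide the tokens of $f^{-1}(a)$ among them as evenly as possible. This fixes a map $g=g_{m,f}\colon\Omega\to S_m$ such that $g(\omega)(r)=f(\omega)$ and
$$|g^{-1}(s)|\ \ge\ \left\lfloor\frac{|f^{-1}(s(r))|}{c}\right\rfloor\ \ge\ \frac{|f^{-1}(s(r))|}{2c}\qquad\text{for all }s\in S_m.\tag{2}$$
Define a map $h_{m,f}$ from the worlds of $\mathfrak P_m$ to configurations by
$$h_{m,f}(r):=(m,f),\qquad h_{m,f}(w):=\big(\mathrm{next}(m,w),\ \omega\mapsto g(\omega)(w)\big)\quad\text{for }w\ne r.$$
Let $A$ be the least set that contains $(m_0,f_0)$ and, together with each heavy $(m,f)$, contains the image of $h_{m,f}$. It is finite because there are only finitely many configurations.

**All members of $A$ are heavy.** Consider a derivation $(m_0,f_0),\dots,(m_j,f_j)$ in which all configurations but the last are heavy and each step uses a non-root world. It follows a run of the plan. Take $b\in B_{m_j}$, put $X_j:=\{b\}$, and define the sets $X_i$ as above. Let $n_i:=|f_i^{-1}(X_i)|$. The set $X_0$ is non-empty, so $n_0\ge c(2c)^K$.

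If step $i$ does not leak, every token with a value in $X_{i-1}$ receives a value in $X_i$. Hence $n_i\ge n_{i-1}$.

Suppose that step $i$ leaks. For each $a\in X_{i-1}$ there is an $s\in S_{m_{i-1}}$ with $s(r)=a$ and $s(w_i)\in X_i$. Summing (2) over these $s$, one for each $a$, gives $n_i\ge n_{i-1}/(2c)$.

By Lemma 5.1 we get $n_j\ge c$. So $(m_j,f_j)$ is heavy.

**The model.** Let $\mathfrak A$ have domain $A$. Its $e$-edges are the images of the $e$-edges of $\mathfrak P_m$ under $h_{m,f}$, for all $(m,f)\in A$. Label $(m,f)$ by $\tau_m$, and let it satisfy exactly the atomic propositions in $\tau_m$. Each $h_{m,f}$ is then a homomorphism of labelled frames.

Every token $\omega$ defines an assignment $\sigma_\omega(m,f):=f(\omega)$. With respect to the labels, it solves $\Delta_\Lambda$. The local clauses hold by (T1). The step clauses hold by (P1), because every edge comes from some $h_{m,f}$, and $\sigma_\omega$ pulls back along $h_{m,f}$ to $g_{m,f}(\omega)\in S_m$.

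We show by induction that a subformula holds at $(m,f)$ if and only if it lies in $\tau_m$. Only the case of $\mathrm{sol}(\Delta;\Theta)$ needs an argument. By the induction hypothesis, its guards hold exactly where the labels say so.

- Suppose that the formula lies in $\tau_m$. By (T2), it belongs to $\Lambda$ and some $b\in B_m$ satisfies the applicable clauses of $\Theta$. Since $(m,f)$ is heavy, some token $\omega$ has $f(\omega)=b$. Then $\sigma_\omega$ is a solution at $(m,f)$.
- Suppose that it does not lie in $\tau_m$. A solution at $(m,f)$ would pull back to a solution at the root of $\mathfrak P_m$, contrary to (P2).

In particular, $\varphi$ holds at $(m_0,f_0)$. ∎

## 6 Hardness: Worlds with Exponentially Long Labels

ExpTime-hardness is inherited from PDL [17]. The other two lower bounds rest on one gadget, which compares words of exponential length position by position.

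Take a number $n\geq1$ in unary, an alphabet $\Sigma$, sets $I,F\subseteq\Sigma$, and relations $H,H_1,H_2\subseteq\Sigma^2$. A word of length $2^n$ is *legal* if it begins in $I$, ends in $F$, and its consecutive letters are related by $H$. A *word graph* has two edge relations $e_1,e_2$ and a legal word at each vertex. Along each $e_j$-edge, the letters in equal positions must be related by $H_j$.

**Lemma 6.1.** Let $\Gamma$ have no edge polymorphism. From the data above one can compute in polynomial time an LCPDL[$\Gamma$]-formula $\psi$, whose propositions include $\mathrm{Main}$ and the letters of $\Sigma$, such that:

1. In every model of $\psi$, all $e_1$- and $e_2$-edges join Main-worlds. These worlds can be given words that make them a word graph, so that each satisfies the first letter of its word and no other letter.
2. Every finite non-empty word graph in which $e_1$ and $e_2$ are partial injections arises in this way from a finite structure satisfying $\psi$ everywhere.

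*Proof.* Take $C\subsetneq E$ from Fact 2.1(b), and fix $c\in C$ and $d\in E\setminus C$. The formula $\psi$ imposes two groups of conditions under $[\star]$.

**Cells.** Certain worlds are marked as *cells*. Each cell carries exactly one letter, and an address $\alpha<2^n$ whose bits $\alpha_1,\dots,\alpha_n$ are given by propositions. We require the following.

- The Main-worlds are the cells with address 0, and only they are incident to $e_1$- or $e_2$-edges.
- Letters at the first address lie in $I$, and letters at the last address lie in $F$.
- A cell with address $\alpha<2^n-1$ has a successor along an action $\mathsf{nx}$. All its $\mathsf{nx}$-successors are cells with address $\alpha+1$ and an $H$-related letter.

The usual binary counter expresses this in polynomial size.

**Comparison.** Let
$$Z:=\{z_{i,b}:1\le i\le n,\ b\in\{0,1\}\}\cup\{z_a:a\in\Sigma\}.$$
The registers are two copies $Z^{\rm in}$ and $Z^{\rm out}$ of $Z$, and further registers $y_1,\dots,y_\rho$, where $\rho$ is the largest arity in $\Gamma$. For $j=1,2$, the set $\Delta_j$ consists of the following clauses:

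- $\mathsf{nx}\Rightarrow x=x'$, for all $x\in Z^{\rm in}\cup Z^{\rm out}$;
- $e_j\Rightarrow z^{\rm out}=(z^{\rm in})'$, for all $z\in Z$;
- $P_R\Rightarrow R(y_1,\dots,y_k)$, for each $k$-ary $R\in\Gamma$, with a fresh proposition $P_R$;
- $\mathsf{cp}_{x,y}\Rightarrow x=y'$, for all registers $x,y$, with a fresh action $\mathsf{cp}_{x,y}$.

For an address $\alpha$ and a set $L\subseteq\Sigma$, put $Z(\alpha,L):=\{z_{i,\alpha_i}:i\le n\}\cup\{z_a:a\in L\}$. Consider a cell with address $\alpha$ and letter $a$, and let $L_j(a):=\{a':(a,a')\notin H_j\}$. At this cell:

- the set $\Theta^{\rm in}$ requires the value $d$ in all registers of $Z(\alpha,\{a\})^{\rm in}$;
- the set $\Theta_j^{\rm out}$ requires the value $d$ in all registers of $Z(\alpha,L_j(a))^{\rm out}$.

Both sets have polynomial size, since their guards can read the address bits and the letter. The formula $\psi$ requires every cell to satisfy
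$$\mathrm{sol}(\Delta_j;\Theta_j^{\rm out})\wedge\neg\,\mathrm{sol}(\Delta_j;\Theta^{\rm in})\qquad\text{for }j=1,2.\tag{3}$$

**Proof of 1.** Read the word of each Main-world along some $\mathsf{nx}$-path. Let $(u,v)$ be an $e_j$-edge, and suppose that the letters at address $\alpha$ are not related by $H_j$. Take a solution of the first conjunct of (3) at the $\alpha$-th cell of $u$. The equalities copy its out-registers to the in-registers of the $\alpha$-th cell of $v$. There they satisfy $\Theta^{\rm in}$, which contradicts the second conjunct.

**Proof of 2.** Replace each vertex by an $\mathsf{nx}$-path of cells spelling its word. To a cell with address $\alpha$ and letter $a$, attach a pp-definition of $\mathrm{OR}_{n+1}$ whose free variables are the registers $Z(\alpha,\{a\})^{\rm in}$ of that cell. This means adding a fresh $P_R$-world for each atom with relation $R$, and equating all occurrences of each variable by $\mathsf{cp}$-edges. The definition is part of the model, so its size is irrelevant.

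Values of these $n+1$ registers extend to the attached worlds exactly when they lie in $\mathrm{OR}_{n+1}$. As $(d,\dots,d)\notin\mathrm{OR}_{n+1}$, the second conjunct of (3) holds.

For the first conjunct, take a cell of a vertex $u$, with address $\alpha$ and letter $a$. Give the value $d$ to $Z(\alpha,L_j(a))^{\rm out}$ along the path of $u$. If $u$ has an $e_j$-successor $v$, also give the value $d$ to $Z(\alpha,L_j(a))^{\rm in}$ along the path of $v$. Give the value $c$ to all other in- and out-registers.

The equalities along $\mathsf{nx}$ hold, and those along $e_j$ hold because $e_j$ is a partial injection. Each attached relation $\mathrm{OR}_{n+1}$ has an argument equal to $c$. This is clear outside the path of $v$. At a cell of $v$ with an address other than $\alpha$, it is one of the address registers. At the cell of $v$ with address $\alpha$, it is the register of the cell's letter, since that letter is outside $L_j(a)$. So the assignment extends to a solution. ∎

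**Theorem 6.2.** If $\Gamma$ has no edge polymorphism, finite satisfiability for LCPDL[$\Gamma$] is 2ExpTime-hard.

*Proof.* We reduce from acceptance by an alternating Turing machine working in space $2^n$, where $n$ is polynomial in the length of the input. We may assume that all computations halt and that each non-halting configuration has two successors.

Encode a configuration by the word whose $\alpha$-th letter records the state and the contents of tape cells $\alpha-1,\alpha,\alpha+1$, including head and end markers. The sets $I$ and $F$ place the end markers. The relation $H$ says that neighbouring letters have the same state and overlap correctly. The relation $H_j$ says that the new middle symbol results from the $j$-th transition, and that so does the new state if the head was in the middle. In a word graph, an $e_j$-edge from the code of a non-halting configuration then leads to the code of its $j$-th successor.

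Add the following conjuncts to $\psi$:

- The current world satisfies Main, and all $\mathsf{nx}$-paths from it spell the initial configuration.
- No Main-world has a rejecting state.
- Main-worlds with an existential state satisfy $\langle e_1\rangle\top\vee\langle e_2\rangle\top$.
- Main-worlds with a universal state satisfy $\langle e_1\rangle\top\wedge\langle e_2\rangle\top$.

By Lemma 6.1(1), any model yields an accepting computation tree. By Lemma 6.1(2), an accepting computation tree yields a finite model. ∎

**Theorem 6.3.** If $\Gamma$ has no WNU polymorphism, finite satisfiability for LCPDL[$\Gamma$] is co2NExpTime-hard.

*Proof.* We use the following tiling problem, which is 2NExpTime-complete by the standard simulation of Turing machines [10, Sec. 6.1]. The input is a set of tiles with horizontal and vertical compatibility relations, an initial tile, and $n$ in unary. The question is whether the torus of side $2^{2^n}$ has a tiling with the initial tile at the origin.

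Let legal words encode the points $(x,y)$ of the torus. The $\alpha$-th letter holds the $\alpha$-th bits of $x$ and $y$, two carry bits saying whether all lower bits of the respective number are 1, and a flag. The flag is constant along the word and may be set only where both number bits are 0. Using the carries, $H_1$ increments $x$ and keeps $y$, while $H_2$ increments $y$ and keeps $x$. Since $\Gamma$ has no edge polymorphism, Lemma 6.1 provides a formula $\psi$.

Take $\eta$ from Fact 2.1(c). We define a set $\Delta$ of clauses over three blocks of registers, numbered $0,1,2$, and some auxiliary registers. At a Main-world, the local clauses require that:

- the $\eta$-images of the blocks encode tiles $T_0,T_1,T_2$;
- $(T_0,T_1)$ is horizontally compatible and $(T_0,T_2)$ is vertically compatible;
- $T_0$ is the initial tile if the flag is set.

With auxiliary variables, these conditions become polynomially many Boolean clauses of width at most three. We replace each by a fixed pp-definition of its preimage. The step clauses for $e_j$ equate block $j$ at the source with block 0 at the target.

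Consider the formula $\psi\wedge\neg\,\mathrm{sol}(\Delta;\emptyset)$. Suppose that a tiling exists. In any model of $\psi$, give each Main-world the tiles at its point and at the two next points, using fixed preimages of 0 and 1. This extends to an assignment solving $\Delta$, so the formula is unsatisfiable.

Suppose that no tiling exists. Apply Lemma 6.1(2) to the torus, with the flag set at the origin. In the resulting finite model of $\psi$, an assignment solving $\Delta$ would give a tiling. So the formula is finitely satisfiable. ∎

Theorems 3.9, 6.2 and 6.3, together with the lower bound for PDL, prove the main theorem. Corollary 1.1 is derived in Appendix B.

## 7 Conclusions

Finite satisfiability of PDL with converse and loops remains decidable when the logic can test the solvability of constraints over any finite template. The problem is in ExpTime exactly when the template has an edge polymorphism. This boundary is unconditional, since ExpTime differs from 2ExpTime.

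Our argument has two limitations. It does not treat guards that depend on the registers of an enclosing operator, and it does not treat program intersection. Also, its bound on the size of models passes through the Graham–Rothschild theorem, and we have not determined the optimal size in the three cases.

## A Appendix for Section 2 (Proof of Lemma 2.2)

**The template.** Let $\Gamma'$ have domain $D\times\{0,1\}$. It contains equality, all singletons, the relations of $\Gamma$ imposed on first components, and the relations $\le$, $\{0\}$, $\{1\}$ imposed on second components.

Let $f$ be a polymorphism of $\Gamma$, and let $g$ be a monotone idempotent Boolean operation of the same arity. Applying $f$ to first components and $g$ to second components gives a polymorphism of $\Gamma'$.

If $f$ is a WNU operation, take conjunction for $g$. If $f$ is a $k$-edge operation, we may assume $k\ge3$ by adding a dummy last argument. Then take for $g$ the majority of arguments 2, 3 and 4, which is a $k$-edge operation.

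**The translation.** Existing sol-operators are read on first components. Diamonds and loops are translated using second components, as follows.

For a program $\pi$, take an automaton with $\varepsilon$-moves, of linear size, in which each occurrence of a test labels one transition. Let $q_0$ be its initial state and $q_1$ its final state. Introduce a register $x_q$ for each state $q$. For each transition from $p$ to $q$, put the following clause into $\Delta_\pi$:

| Label of the transition | Clause |
|---|---|
| $e$ | $e\Rightarrow x_p\le x_q'$ |
| $\bar e$ | $e\Rightarrow x_p'\le x_q$ |
| $\chi?$ | $\chi\Rightarrow x_p\le x_q$ |
| $\varepsilon$ | $\top\Rightarrow x_p\le x_q$ |

An assignment solves $\Delta_\pi$ exactly when the pairs $(w,q)$ with $x_q=1$ at $w$ form a set closed under the moves of the automaton. The least such set containing $(w,q_0)$ consists of the pairs reachable from $(w,q_0)$. Hence
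$$\mathrm{loop}(\pi)\equiv\neg\,\mathrm{sol}\big(\Delta_\pi;\ \{\top\Rightarrow x_{q_0}=1,\ \top\Rightarrow x_{q_1}=0\}\big),$$
$$\langle\pi\rangle\chi\equiv\neg\,\mathrm{sol}\big(\Delta_\pi\cup\{\chi\Rightarrow x_{q_1}=0\};\ \{\top\Rightarrow x_{q_0}=1\}\big).$$
Apply these equivalences recursively and rename registers apart. No subformula is duplicated, so the translation takes polynomial time. ∎

## B Appendix for Section 1 (Proof of Corollary 1.1)

Let $\Gamma$ be the Boolean template consisting of equality and all disjunctions of at most three literals. Its polymorphisms are projections, so it falls under case 3. It suffices to translate between the two logics in polynomial time.

**From sol to quantifiers.** Treat the registers as quantified propositions, and split each equality into two implications. A local clause with guard $\chi$ becomes the disjunction of $\neg\chi$ and its literals. A step clause for $e$ becomes $L\vee[e]L'$, where $L$ and $L'$ are the disjunctions of its unprimed and primed literals. Take for $\alpha$ the conjunction obtained from $\Theta$, and for $\beta$ the conjunction obtained from $\Delta$.

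**From quantifiers to sol.** Use the $X_i$ as registers, and add a register $y_\gamma$ for each formula $\gamma$ used in building $\alpha$ and $\beta$. Put the following clauses into $\Delta$, with guard $\top$ where none is shown:

- for a literal $\gamma$ over the $X_i$, the clause $y_\gamma\to\gamma$;
- for a basic formula $\chi$ not involving the $X_i$, the clause $\neg\chi\Rightarrow y_\chi=0$;
- for $\gamma=\gamma_1\wedge\gamma_2$, the clauses $y_\gamma\to y_{\gamma_1}$ and $y_\gamma\to y_{\gamma_2}$;
- for $\gamma=\gamma_1\vee\gamma_2$, the clause $y_\gamma\to(y_{\gamma_1}\vee y_{\gamma_2})$;
- for $\gamma=[\pi]\gamma_1$, a fresh copy of $\Delta_\pi$ from Appendix A, together with $y_\gamma\to x_{q_0}$ and $x_{q_1}\to y_{\gamma_1}$;
- the clause $y_\beta=1$.

Let $\Theta$ consist of the clause $y_\alpha=1$.

In any solution, $y_\gamma=1$ at a world implies that $\gamma$ holds there, by induction on $\gamma$. Conversely, suppose that some valuation of the $X_i$ makes $\alpha\wedge[\star]\beta$ true. Set each $y_\gamma$ to the truth value of $\gamma$. For each box $\gamma$, let its automaton registers mark the pairs reachable from the pairs $(w,q_0)$ such that $\gamma$ holds at $w$. This is a solution. Hence $\mathrm{sol}(\Delta;\Theta)$ is equivalent to the quantified formula. ∎
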